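# A One-Dimensional Proof of the Joint Asymptotic Normality of a Kernel Estimate of the Odds-Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Bernoulli samples are observed on a regular grid in $[0,1]$, and their odds-ratio is estimated by kernel smoothing. We give a short proof of the known theorem that the estimate is jointly asymptotically normal at finitely many interior points where both success probabilities lie in $(0,1)$. The assumptions are the original ones: the kernel is an even, compactly supported density of bounded variation, the regression functions have two bounded derivatives, and the bandwidth satisfies $nb_n\to\infty$ and $nb_n^5\to0$. For large $n$ the estimates at distinct points are exactly independent, so only one-dimensional limit theorems are needed.

**Key words:** odds-ratio, Bernoulli regression, kernel estimate, asymptotic normality.

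Let $p_1,p_2:[0,1]\to[0,1]$ be two regression functions, and put $t_j=(2j-1)/(2n)$, $j=1,\dots,n$. The data are $2n$ independent Bernoulli variables $Y_j^{(i)}$ with $EY_j^{(i)}=p_i(t_j)$, $i=1,2$. The odds-ratio and its estimate, studied in [1], are

$$
\theta(x)=\frac{p_1(x)\,(1-p_2(x))}{(1-p_1(x))\,p_2(x)},\qquad
\hat\theta_n(x)=\frac{\hat p_{1n}(x)\,(1-\hat p_{2n}(x))}{(1-\hat p_{1n}(x))\,\hat p_{2n}(x)},
$$

where

$$
\hat p_{in}(x)=\frac{\sum_{j=1}^n K(u_j)\,Y_j^{(i)}}{\sum_{j=1}^n K(u_j)},\qquad u_j=\frac{x-t_j}{b_n},
$$

and $0<b_n\to0$. If a denominator vanishes, the estimate may be given any value. The kernel $K$ belongs to the class $H(\tau)$ of even probability densities of bounded variation that vanish outside $[-\tau,\tau]$. We write

$$
m=nb_n,\qquad R=\int K^2(u)\,du,\qquad \sigma_i^2(x)=p_i(x)(1-p_i(x)).
$$

The theorem below is the main result of [1] (Theorem 2 there). The proof in [1] follows the scheme of Schuster [2] for a random design and is written out for two points. It bounds the covariances between the points, obtains a four-dimensional normal limit by the Cramér–Wold device and Lyapunov's condition, and then differentiates a map from $\mathbb R^4$ to $\mathbb R^2$. The Cramér–Wold device is also used in the related works [3], on a fixed design with dependent errors, and [4], on the log odds-ratio with a random design.

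The proof given here needs none of these steps and treats any number of points at once. Since the design is fixed and $K$ has compact support, different samples and different points use disjoint sets of observations when $n$ is large. Everything therefore reduces to the mean and variance of one scalar sum.

The individual tools are familiar. The disjointness of kernel windows is used in other models, for example in [5, 6]. The passage to logarithms goes back to Woolf [7] and appears in [4]. The mean and variance calculation is the usual one for kernel estimates (see [8]). In place of the approximation lemma quoted in [1], we use the classical bound for Riemann sums (cf. [9, Part II]), with its proof.

**Lemma.** *Let $f$ vanish outside $[-\tau,\tau]$ and have finite total variation $V(f)$ on $\mathbb R$. If $\tau b_n\le x\le 1-\tau b_n$, then*

$$
\Big|\sum_{j=1}^n f(u_j)-m\int f(u)\,du\Big|\le V(f).
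$$

**Proof.** The $u_j$ are the midpoints of adjacent intervals $I_j$ of length $1/m$, whose union $[(x-1)/b_n,\;x/b_n]$ contains $[-\tau,\tau]$. So the difference equals $\sum_j m\int_{I_j}(f(u_j)-f(u))\,du$. The modulus of the $j$-th term is at most the variation of $f$ on $I_j$, and these variations add up to at most $V(f)$. ∎

Two textbook facts about real random variables will be used.

**(A)** If $S_n$ is a sum of independent variables, each bounded in modulus by a constant $\varepsilon_n\to0$, and if $ES_n\to0$ and $\operatorname{Var}S_n\to v>0$, then $S_n\xrightarrow{d}N(0,v)$. This is the case of Lindeberg's theorem [10, Theorem 27.2] in which the Lindeberg sums vanish for large $n$.

**(B)** If $m\to\infty$, $\sqrt m\,(Z_n-a)\xrightarrow{d}N(0,v)$, and $g$ is differentiable at $a$, then $\sqrt m\,(g(Z_n)-g(a))\xrightarrow{d}N(0,g'(a)^2v)$. This is the delta method [11, Theorem 3.1].

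**Theorem.** *Let $K\in H(\tau)$, and let $p_1,p_2$ have bounded first and second derivatives. Let $x_1,\dots,x_s$ be distinct points of $(0,1)$ with $0<p_i(x_k)<1$ for all $i$ and $k$. If $nb_n\to\infty$ and $nb_n^5\to0$, then*

$$
\sqrt{nb_n}\,\big(\hat\theta_n(x_1)-\theta(x_1),\ \dots,\ \hat\theta_n(x_s)-\theta(x_s)\big)
$$

*converges in distribution to the centered normal law whose covariance matrix is diagonal with entries $B(x_k)\int K^2(u)\,du$, where*

$$
B(x)=\theta^2(x)\left[\frac1{p_1(x)(1-p_1(x))}+\frac1{p_2(x)(1-p_2(x))}\right].
$$

**Proof.** First consider one sample at one point. Fix $i$ and $x\in\{x_1,\dots,x_s\}$, and drop the index $i$. The functions $K$, $K^2$ and $uK(u)$ have bounded variation, and their integrals are $1$, $R$ and $0$. By the Lemma,

$$
\sum_j K(u_j)=m+O(1),\qquad \sum_j K^2(u_j)=mR+O(1),\qquad \sum_j u_jK(u_j)=O(1). \tag{1}
$$

Subtracting $p(x)$ from every observation gives, for large $n$, the identity

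$$
\sqrt m\,\big(\hat p_n(x)-p(x)\big)=\frac{m}{\sum_j K(u_j)}\;S_n,\qquad
S_n=\frac1{\sqrt m}\sum_j K(u_j)\big(Y_j-p(x)\big).
$$

The factor in front of $S_n$ is nonrandom and tends to $1$. Only indices with $|u_j|\le\tau$ contribute to $S_n$, and uniformly over these Taylor's formula gives

$$
p(t_j)-p(x)=-p'(x)\,b_nu_j+O(b_n^2).
$$

Hence, by (1) and $K\ge0$,

$$
ES_n=-\frac{p'(x)\,b_n}{\sqrt m}\sum_j u_jK(u_j)+\frac{O(b_n^2)}{\sqrt m}\sum_j K(u_j)
=O\Big(\frac{b_n}{\sqrt m}+\sqrt{nb_n^5}\Big)\to0,
$$

$$
\operatorname{Var}S_n=\frac1m\sum_j K^2(u_j)\big(\sigma^2(x)+O(b_n)\big)\to R\,\sigma^2(x)>0.
$$

The summands of $S_n$ are independent and bounded in modulus by $(\sup K)/\sqrt m\to0$. So (A) yields

$$
\sqrt m\,\big(\hat p_{in}(x)-p_i(x)\big)\xrightarrow{d}N\big(0,\,R\,\sigma_i^2(x)\big),\qquad i=1,2. \tag{2}
$$

Next combine the two samples. Put $\ell(y)=\log\frac{y}{1-y}$ for $0<y<1$, put $\ell(0)=\ell(1)=0$, and let

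$$
L_n(x)=\ell(\hat p_{1n}(x))-\ell(\hat p_{2n}(x)).
$$

By (2), with probability tending to one both $\hat p_{in}(x)$ lie in $(0,1)$, and then $\hat\theta_n(x)=e^{L_n(x)}$. We may therefore take $\hat\theta_n=e^{L_n}$ at each of the $s$ points without affecting the joint limit law. The two terms of $L_n(x)$ are independent, and $\ell'(p_i(x))=\sigma_i^{-2}(x)$. Applying (2) and (B) to each term, we get

$$
\sqrt m\,\big(L_n(x)-\log\theta(x)\big)\xrightarrow{d}N\big(0,\,R\,[\sigma_1^{-2}(x)+\sigma_2^{-2}(x)]\big).
$$

Then (B) with $g=\exp$ gives

$$
\sqrt m\,\big(\hat\theta_n(x)-\theta(x)\big)\xrightarrow{d}N\big(0,\,R\,B(x)\big). \tag{3}
$$

Finally, $\hat\theta_n(x_k)$ is a function only of the observations $Y_j^{(i)}$ with $|t_j-x_k|\le\tau b_n$. Once $2\tau b_n<|x_k-x_l|$ for all $k\ne l$, these $s$ sets of observations are disjoint, so $\hat\theta_n(x_1),\dots,\hat\theta_n(x_s)$ are independent. The distribution function of the vector in the theorem is then the product of its marginal distribution functions. By (3), this product converges to the distribution function of the stated normal law. ∎

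**Remark.** The condition $x_k\in(0,1)$ is not written in the statement in [1]. The proof there uses it, through the inclusion $[-\tau,\tau]\subset[(x_k-1)/b_n,\;x_k/b_n]$, and the theorem is false without it. Indeed, take $p_1=p_2\equiv\frac12$, $K=\frac12\mathbf 1_{(-1,1)}$ and $b_n=\lfloor\sqrt n\rfloor/n$. Then $\hat p_{in}(0)$ is the mean of exactly $m$ fair Bernoulli variables, so $\sqrt m\,(\hat p_{in}(0)-\frac12)\xrightarrow{d}N(0,\frac14)$. The passage from (2) to (3) now gives $\sqrt m\,(\hat\theta_n(0)-1)\xrightarrow{d}N(0,8)$, whereas $R\,B(0)=4$.
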